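\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cro}{\operatorname{cr}}
\newcommand{\Dec}{\mathrm{Decode}}

\begin{document}

\title{Exact Decoding on Generic Latent Conditional Models is NP-Hard Unless the Transitions are Sorted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact decoding in latent conditional random fields is NP-hard, but the known proofs design their own transition scores. A trained model comes with one transition matrix, all of whose entries are positive. We ask for which matrices decoding is hard. We call a matrix right-sorted or left-sorted if its $2\times2$ minors have a certain sign pattern, a form of total positivity that respects the labels. We prove that decoding is NP-hard for \emph{every} fixed generic matrix that is sorted on neither side. We also give an exact algorithm, sorted-list inference (SLI), which uses $O(m^2\log m)$ arithmetic operations on sequences of length $m$. It applies when the matrix is sorted on both sides, and one side suffices when each label has two latent states. This gives a complete dichotomy for generic models with two latent states per label, and for generic reversible models with any number.
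\end{abstract}

\begin{IEEEkeywords}
Latent Conditional Random Fields, Exact Decoding, Complexity Dichotomy, Total Positivity.
\end{IEEEkeywords}

\section{Introduction}

The labels in a sequence labeling task are often too coarse to describe the dynamics of the data. Latent conditional random fields (LCRFs) therefore split each label into several latent states. They have been used for gesture recognition \cite{Morency07} and for language processing \cite{SunT09,Thai17}. In a common form of the model, the observations determine the node scores, while the edge scores form a single transition matrix that is learned once.

The price of latent states is paid in decoding. Sun \cite{Sun14}, following the consensus string reduction of \cite{Lyngso02}, showed that finding the most probable labeling of an LCRF is NP-hard. In that reduction the number of states grows with the input. Stronger results are known for related models. Brejov\'a, Brown and Vina\v{r} \cite{Brejova07} constructed one fixed hidden Markov model (HMM) whose most probable labeling is NP-hard to find, and gave conditions on the transition graph under which the problem is polynomial. De Campos \cite{Campos10} proved hardness of MAP on HMM-shaped networks with a bounded number of states per variable.

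All of these reductions choose the transitions to suit the proof. The transitions of a trained LCRF are exponentials of learned weights, so its transition graph is complete and its scores satisfy no special equations. The results above do not tell us whether such a model is hard to decode. In this paper we ask: \emph{given the transition matrix, what is the complexity of exact decoding?}

We will show that the answer depends on the numerical values, and that both polynomial time and NP-hardness occur on open sets of matrices. For example, take four latent states and the transition scores
\begin{equation}\label{eq.example}
T(g,h)=2^{gh},\qquad g,h\in\{1,2,3,4\}.
\end{equation}
If the two labels are $\{1,2\}$ and $\{3,4\}$, decoding takes nearly quadratic time. If they are $\{1,3\}$ and $\{2,4\}$, it is NP-hard.

The difference is captured by an easily tested condition, which we call being \emph{sorted}. We will prove that every generic matrix that is sorted on neither side is hard, and we will give an exact algorithm for sorted matrices. The two results meet for models with two latent states per label, and for reversible models of any size. The only generic matrices left unclassified have three or more states per label and are sorted on exactly one side. We will show that one side does not guarantee tractability there.

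\section{Latent Conditional Random Fields with Fixed Transitions}

Let $\mathcal Y$ be a set of $L\ge2$ labels. Each label $a$ owns a set $\mathcal H(a)$ of $k\ge2$ latent states. These sets are disjoint, and their union is $\mathcal H$. A \emph{transition matrix} $T$ is an $\mathcal H\times\mathcal H$ matrix of positive rationals. We write $T[Q,Q']$ for the submatrix with rows $Q$ and columns $Q'$, and $T_{ab}=T[\mathcal H(a),\mathcal H(b)]$. A matrix or vector is \emph{positive} if all its entries are. A \emph{scaling} is a diagonal matrix with positive diagonal.

An observation sequence of length $m$ supplies node scores $\Phi(i,h)$. The probability of a labeling $\pmb y=y_1,\dots,y_m$ is proportional to its \emph{score}
\begin{equation*}
F(\pmb y)=\sum_{\pmb h:\,h_i\in\mathcal H(y_i)}\ \prod_{i=1}^m\Phi(i,h_i)\prod_{i=1}^{m-1}T(h_i,h_{i+1}).
\end{equation*}
Let $\Lambda_i(a)$ be the diagonal matrix with entries $\Phi(i,h)$, $h\in\mathcal H(a)$. The \emph{forward vector} of a prefix $y_1,\dots,y_i$ is the row vector
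\begin{equation*}
\pmb 1^\top\Lambda_1(y_1)\,T_{y_1y_2}\,\Lambda_2(y_2)\cdots T_{y_{i-1}y_i}\,\Lambda_i(y_i).
\end{equation*}
For $i=m$, its entries sum to $F(\pmb y)$.

As in \cite{Sun14}, the node scores are the input. If $\Phi(i,h)=\exp(\pmb w_h^\top\pmb x_i)$ with real feature vectors $\pmb x_i$ and linearly independent weight vectors $\pmb w_h$, then every positive table of node scores arises from some observation sequence.

\section{Complexity of Exact Inference}

We consider one problem for each matrix $T$.

\begin{definition}
\textbf{The problem $\Dec(T)$}\\
\textbf{Instance}: Positive rational node scores $\Phi(i,h)$, for $1\le i\le m$ and $h\in\mathcal H$, written in binary.\\
\textbf{Question}: Which labeling $\pmb y$ maximizes $F(\pmb y)$?
\end{definition}

\begin{definition}
$T$ is \textbf{generic} if all its $2\times2$ minors are nonzero and all its blocks $T_{ab}$ are invertible.
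\end{definition}

Genericity excludes only finitely many algebraic hypersurfaces.

\begin{definition}\label{def.sorted}
$T$ is \textbf{right-sorted} if there are a linear order $<$ on each $\mathcal H(a)$, and a linear order $<_a$ on $\mathcal H$ for each label $a$, such that:
\begin{enumerate}
\item every $\mathcal H(b)$ is an interval of $<_a$, and on it $<_a$ agrees with $<$ or with its reverse;
\item whenever $g<g'$ in $\mathcal H(a)$ and $h<_ah'$,
\begin{equation}\label{eq.tp}
T(g,h)\,T(g',h')>T(g,h')\,T(g',h).
\end{equation}
\end{enumerate}
$T$ is \textbf{left-sorted} if $T^\top$ is right-sorted.
\end{definition}

Write $\rho_{gg'}(h)=T(g',h)/T(g,h)$. For $k=2$, being right-sorted means the following: for each label, with states $g$ and $g'$, sorting $\mathcal H$ by $\rho_{gg'}$ puts the two states of every label next to each other.

The condition can be tested in polynomial time for any $k$. Any two columns determine the order on $\mathcal H(a)$ up to an immaterial reversal, and then any two rows in $\mathcal H(a)$ determine $<_a$. In terms of the weights $\log T$, Eq.~\ref{eq.tp} is a system of linear inequalities of Monge type.

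\begin{theorem}\label{theo.hard}
If $T$ is generic and is neither right-sorted nor left-sorted, then $\Dec(T)$ is \textbf{NP-hard}.
\end{theorem}

The reduction is from Subset Sum \cite{Garey79}. Its last step, which maximizes a unimodal function of a subset product, follows de Campos \cite{Campos10}. The new difficulty is that only node scores are at our disposal, while $T$ mixes all states at every position. The reduction uses numbers with polynomially many bits. This is to be expected, because MAP has a fully polynomial approximation scheme when the treewidth and the number of states are bounded \cite{Campos10}.

\subsection{Proof}

We first turn the failure of sortedness into a choice between two labels that cannot be detected from one side. We then tie four such choices into a gadget whose two good labelings act as diagonal matrices in a common basis. A chain of these gadgets multiplies a chosen subset of numbers.

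Until the final rounding step, node scores may be any nonnegative reals. All constants, including those in $O(\cdot)$, depend only on $T$. Fix an ordered pair $P$ of distinct states that belong to one label.

\subsubsection{Overlap}

\begin{lemma}\label{lem.overlap}
Let $T$ be generic and not right-sorted. There are labels $d,a$, scalings $D,E$, distinct labels $b_0,b_1$, and pairs of states $Q_j\subseteq\mathcal H(b_j)$ such that the matrices
\begin{equation*}
A_j=T[P,\mathcal H(d)]\,D\,T_{da}\,E\,T[\mathcal H(a),Q_j],\qquad j=0,1,
\end{equation*}
are invertible and $A_0c_0=A_1c_1$ for some positive vectors $c_0,c_1$.
\end{lemma}

\begin{proof}
For any $d,a,D,E$, consider the positive matrix
\begin{equation*}
A=T[P,\mathcal H(d)]\,D\,T_{da}\,E\,T[\mathcal H(a),\mathcal H],
\end{equation*}
which has two rows, and let $s(h)=A(2,h)/A(1,h)$. By genericity, the columns of $A$ in each $\mathcal H(b)$ have rank two. So the open interval $I_b$ between the minimum and the maximum of $s$ on $\mathcal H(b)$ is nonempty. If $I_{b_0}$ and $I_{b_1}$ intersect for some $b_0\ne b_1$, let $Q_j$ consist of two states that attain the endpoints of $I_{b_j}$. For $s$ in the intersection, $(1,s)^\top$ is a positive combination of the columns of either $A_j$, and we are done.

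Suppose instead that the intervals are pairwise disjoint for all $d,a,D,E$. We show that $T$ is right-sorted. The midpoints of the intervals are distinct and continuous in $(D,E)$, which ranges over a connected set. Hence the order in which the labels appear depends only on $(d,a)$. Call it $\pi_{da}$.

Take distinct $f,f'\in\mathcal H(d)$ and distinct $g,g'\in\mathcal H(a)$. Let the diagonals of $D$ and $E$ tend to the indicator vectors of $\{f,f'\}$ and $\{g,g'\}$. Then $A$ tends to $Z\,T[(g,g'),\mathcal H]$, where
\begin{equation*}
Z=T[P,(f,f')]\;T[(f,f'),(g,g')].
\end{equation*}
The limit of $s$ is $(Z_{21}+Z_{22}\rho_{gg'})/(Z_{11}+Z_{12}\rho_{gg'})$, and $\rho_{gg'}$ is injective by genericity. We obtain:

\smallskip
$(*)$ When $\mathcal H$ is sorted by $\rho_{gg'}$, the labels are intervals. They appear in the order $\pi_{da}$ if $\det Z>0$, and in the reverse order if $\det Z<0$.
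\smallskip

Order the states of each label by $\rho_P$, so that $g<g'$ means $\det T[P,(g,g')]>0$. Apply $(*)$ with $(f,f')=P$. The sign of $\det Z$ is then the same for all $g<g'$ in $\mathcal H(a)$. So all these pairs put the labels in the same order, which we call $\pi_a$.

Now apply $(*)$ to arbitrary $f<f'$ in $\mathcal H(d)$ and $g<g'$ in $\mathcal H(a)$. It shows that $\det T[(f,f'),(g,g')]$ is positive if $\pi_{da}=\pi_a$ and negative otherwise. Here we use that an order on $L\ge2$ labels differs from its reverse. This sign depends only on $(d,a)$.

Thus, for every $f<f'$ in $\mathcal H(d)$, sorting by $\rho_{ff'}$ lists the labels as intervals in the order $\pi_d$, and lists each $\mathcal H(a)$ in a direction that depends only on $(d,a)$. This is one order $<_d$, and it satisfies Definition~\ref{def.sorted}, a contradiction.
\end{proof}

\subsubsection{Links and switches}

Node scores that we do not mention are zero. A \emph{port} is a position with positive scores on the two states of $P$. We build the instance from pieces that meet at ports, so that the score of a labeling is a product of $2\times2$ matrices.

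The \emph{cross-ratio} of a positive $2\times2$ matrix $X$ is
\begin{equation*}
\cro X=\frac{X_{11}X_{22}}{X_{12}X_{21}}=1+\frac{\det X}{X_{12}X_{21}}.
\end{equation*}
If $\cro X=\cro N$, then $X=SNS'$ for scalings $S,S'$. Once $S_{11}$ is prescribed, three entries of this equation determine the scalings as continuous functions of $X$ and $N$, and the fourth entry follows.

A \emph{link} consists of three consecutive ports. Its matrix is $S\,T[P,P]\,S'\,T[P,P]\,S''$, where the scalings hold the node scores. The cross-ratio of $T[P,P]\diag(1,z)T[P,P]$ is $1$ at $z=0$ and exceeds $1$ at $z=1$. Consequently, \emph{every positive matrix with positive determinant and cross-ratio close enough to $1$ is the matrix of a link.}

A \emph{left switch} consists of three positions between two ports, and uses the data of Lemma~\ref{lem.overlap}. The first position has scores $D$ on $\mathcal H(d)$. The second has scores $E$ on $\mathcal H(a)$. The third has scores $S_0$ on $Q_0$ and $S_1$ on $Q_1$, where the scalings $S_0,S_1$ are the \emph{settings} of the switch. A labeling of nonzero score has two \emph{options} here, $b_0$ and $b_1$. Option $j$ contributes the matrix
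\begin{equation}\label{eq.switch}
M_j=A_jS_jB_j,
\end{equation}
with $B_j=T[Q_j,P]$. The scores of the two ports are not included in $M_j$.

A \emph{right switch} is a left switch for $T^\top$, with its positions reversed. It exists because $T$ is not left-sorted. Its matrices also have the form of Eq.~\ref{eq.switch}. In both kinds of switch, $A_j$ and $B_j$ are fixed positive invertible matrices.

\begin{lemma}\label{lem.switch}
In each of the following cases there are a positive row $\alpha$, a positive column $\beta$, and settings such that $\alpha M_0\beta=\alpha M_1\beta=1$ and:
\begin{enumerate}
\item for a left switch, $M_0\beta=M_1\beta$ and $\alpha M_0\ne\alpha M_1$;
\item for a right switch, $M_0\beta\ne M_1\beta$ and $\alpha M_0=\alpha M_1$;
\item for either kind, $M_0\beta\ne M_1\beta$ and $\alpha M_0\ne\alpha M_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For case 1, take $c_0,c_1$ from Lemma~\ref{lem.overlap}. Put $\beta=(1,z)^\top$ and $r_h=T[h,P]$, and give $h\in Q_j$ the score $c_j(h)/(r_h\beta)$. Then $M_j\beta=A_jc_j$ is the same for both options, and
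\begin{equation*}
M_0-M_1=\sum_{j=0,1}(-1)^j\sum_{h\in Q_j}\frac{c_j(h)\,A_j(\cdot,h)\,r_h}{r_h\beta}.
\end{equation*}
The four rows $r_h$ are pairwise non-proportional, so the four terms have distinct poles in $z$. Hence $M_0\ne M_1$ for some $z>0$. Choose a positive $\alpha$ with $\alpha M_0\ne\alpha M_1$, and normalize it. Case 2 is the transpose of case 1.

For case 3, fix any $\alpha,\beta,S_1$. Both $\alpha M_0$ and $M_0\beta$ are invertible linear functions of the diagonal of $S_0$. If that diagonal avoids two directions, they are not proportional to $\alpha M_1$ and $M_1\beta$, respectively. Then multiply each $S_j$ by a scalar to normalize.
\end{proof}

\subsubsection{The gadget}

A \emph{gadget} consists of two left switches followed by two right switches, joined by three links. It has 21 positions. We number the switches by superscripts. The options $\pmb j\in\{0,1\}^4$ give the matrix
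\begin{equation*}
G_{\pmb j}=M^1_{j_1}W_1M^2_{j_2}W_2M^3_{j_3}W_3M^4_{j_4},
\end{equation*}
where $W_1,W_2,W_3$ are the matrices of the links. We call $0000$ and $1111$ \emph{pure}, and the other options \emph{mixed}.

\begin{lemma}\label{lem.gadget}
There are invertible matrices $U,V$ for which $\alpha=(1,0)U^{-1}$ and $\beta=V^{-1}(1,0)^\top$ are positive, constants $t\ne0$, $\kappa<1$ and $\Gamma$, and a compact interval $I\subset(0,\infty)$ of positive length, with the following property. For every $\tau\in I$, the gadget has node scores in $[0,\Gamma]$ such that
\begin{equation*}
G_{0000}=U\diag(1,t)V,\qquad G_{1111}=U\diag(1,\tau t)V,
\end{equation*}
and $\alpha G_{\pmb j}\beta\le\kappa$ for every mixed $\pmb j$.
\end{lemma}

\begin{proof}
\emph{Step 1: initial settings.}
Apply case 1 of Lemma~\ref{lem.switch} to switch 1, case 3 to switches 2 and 3, and case 2 to switch 4. Let $\alpha_r,\beta_r$ be the vectors obtained for switch $r$, and put $u^r_j=\alpha_rM^r_j$ and $v^r_j=M^r_j\beta_r$. For $r=1,2,3$, define
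\begin{equation*}
J_r=(u^r_1-u^r_0)(v^{r+1}_1-v^{r+1}_0).
\end{equation*}
The first factor is nonzero and orthogonal to the positive vector $\beta_r$, so its two entries have opposite signs. The same holds for the second factor, which is orthogonal to $\alpha_{r+1}$. Hence $J_r\ne0$. By exchanging the names of the options at switches 2, 3 and 4 in turn, where needed, we make every $J_r$ positive.

Put $\alpha=\alpha_1$, $\beta=\beta_4$, $v=v^1_0=v^1_1$ and $u=u^4_0=u^4_1$. Then $\alpha v=u\beta=1$. Let $U$ have first column $v$ and a nonzero second column orthogonal to $\alpha$. Let $V$ have first row $u$ and a nonzero second row orthogonal to $\beta$. Both matrices are invertible, $\alpha U=(1,0)$, and $V\beta=(1,0)^\top$. Set
\begin{equation*}
W_r=\beta_r\alpha_{r+1}+\diag(\varepsilon,\varepsilon).
\end{equation*}
Since $\det W_r=\varepsilon\,\alpha_{r+1}\beta_r+\varepsilon^2$, this is the matrix of a link for all small $\varepsilon>0$. At $\varepsilon=0$, both pure options give $vu=U\diag(1,0)V$.

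\emph{Step 2: making the pure options diagonal.}
For $j=0,1$, write
\begin{equation*}
\begin{split}
G_{jjjj}&=A^1_j\,S^1_jN_jS^4_j\,B^4_j,\\
N_j&=B^1_jW_1M^2_jW_2M^3_jW_3A^4_j,\\
X_j(\theta)&=(A^1_j)^{-1}U\diag(1,\theta)V(B^4_j)^{-1}.
\end{split}
\end{equation*}
The matrix $X_j(0)$ is positive, because it equals $S^1_jN_jS^4_j$ at $\varepsilon=0$. The determinant of $X_j(\theta)$ is a nonzero constant times $\theta$. So $\cro X_j(\theta)$ has value $1$ and a nonzero derivative at $\theta=0$, and it has a continuous local inverse there.

As $\varepsilon\to0$, we have $\cro N_j\to1$. For small $\varepsilon$, the local inverse therefore gives $t_j$ with $\cro X_j(t_j)=\cro N_j$. Adjust $S^1_j$ and $S^4_j$, keeping the first entry of $S^1_j$ fixed, so that
\begin{equation}\label{eq.scale}
S^1_jN_jS^4_j=X_j(t_j).
\end{equation}
Now $G_{jjjj}=U\diag(1,t_j)V$. The adjusted settings tend to the initial ones as $\varepsilon\to0$.

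For $\varepsilon>0$, the product $\det G_{0000}\det G_{1111}$ is a positive multiple of $\prod_{r,j}\det A^r_j\det B^r_j$. This is a nonzero square, because each kind of switch is used twice. Hence $t_0t_1>0$.

\emph{Step 3: penalizing the mixed options.}
Let $\lambda^r_j=\alpha_rM^r_j\beta_r$ for the adjusted settings, so that $\lambda^r_j\to1$. Keep $u^r_j$ and $v^r_j$ at their values from Step 1. Expanding the three links gives
\begin{equation*}
\log\alpha G_{\pmb j}\beta=\sum_{r=1}^4\log\lambda^r_{j_r}
+\varepsilon\sum_{r=1}^3u^r_{j_r}v^{r+1}_{j_{r+1}}+o(\varepsilon).
\end{equation*}
As a function of $(i,j)\in\{0,1\}^2$, the product $u^r_iv^{r+1}_j$ is the sum of a function of $i$, a function of $j$, and $-\frac12J_r[i\ne j]$. So there are numbers $\mu_r(j)$, depending on $\varepsilon$, with
\begin{equation*}
\log\alpha G_{\pmb j}\beta=\sum_{r=1}^4\mu_r(j_r)
-\frac\varepsilon2\sum_{r=1}^3J_r[j_r\ne j_{r+1}]+o(\varepsilon).
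\end{equation*}
For pure options the left side is $0$. Thus $\bar\mu(j)=\frac14\sum_r\mu_r(j)$ is $o(\varepsilon)$. Multiply each $S^r_j$ by $\exp(\bar\mu(j)-\mu_r(j))$. For fixed $j$ these four factors have product $1$, so Eq.~\ref{eq.scale} still holds. We now have
\begin{equation*}
\log\alpha G_{\pmb j}\beta=-\frac\varepsilon2\sum_{r=1}^3J_r[j_r\ne j_{r+1}]+o(\varepsilon).
\end{equation*}
Fix $\varepsilon>0$ so small that this is negative for all mixed $\pmb j$.

\emph{Step 4: varying the ratio.}
Multiply the first entry of $S^2_1$ by a variable $z>0$. Then $\cro N_1$ is a rational function of $z$. It differs from $1$ at $z=1$, where $N_1$ is invertible. It tends to $1$ as $z\to0$, where $N_1$ tends to a positive matrix of rank one. So it is not constant on any interval.

For $z$ near $1$, solve Eq.~\ref{eq.scale} again for $j=1$. The settings and $t_1$ vary continuously, $t_1$ is not constant, and $G_{0000}$ does not change. On a small compact interval of values of $z$, the node scores are bounded and the mixed options stay below some $\kappa<1$. Take $t=t_0$, and let $I$ be the range of $t_1/t_0$ on this interval.
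\end{proof}

\subsubsection{The reduction}

Fix rationals $\ell\ne0$ and $\gamma>0$ such that $e^{\ell\theta}$ is interior to $I$ for all $\theta\in[1,1+\gamma]$. An instance of Subset Sum consists of positive integers $w_1,\dots,w_n$ and an integer target $0\le w^*\le\sum_iw_i$. It asks for $\pmb x\in\{0,1\}^n$ with $\sum_ix_iw_i=w^*$.

We may assume that all $w_i$ lie in $[K,(1+\gamma)K]$ for some integer $K$. Indeed, given $n'$ numbers with sum $\Sigma$, take $K>\max(\Sigma,\Sigma/\gamma)$. Append $n'$ zeros, add $K$ to each of the $2n'$ numbers, and add $n'K$ to the target. A solution of the new instance must use exactly $n'$ numbers, so the two instances are equivalent.

Let $\delta\ne0$ be a small rational constant. Define
\begin{equation*}
\begin{gathered}
W=V^{-1}\diag(1,\delta)U^{-1},\\
\xi=(1,\delta')U^{-1},\qquad \zeta=V^{-1}(1,\delta)^\top.
\end{gathered}
\end{equation*}
We choose the sign of $\delta$ so that $\det W>0$. We choose $\delta'=\pm\delta$ so that $C=-\delta'(\delta t)^n$ is positive. Note that $W=\beta\alpha+O(|\delta|)$, $\xi=\alpha+O(|\delta|)$ and $\zeta=\beta+O(|\delta|)$. So for small $|\delta|$ the vectors $\xi,\zeta$ are positive and $W$ is the matrix of a link. We also require $|\delta|\le\frac12$ and $|\delta t|\max(1,\max I)\le1$.

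Put $\tau_i=\exp(\ell w_i/K)$ and $z^*=\ell w^*/K$. For every $z$ between $0$ and $\sum_i\log\tau_i$, and in particular for $z^*$,
\begin{equation}\label{eq.range}
2^{-O(n)}\le Ce^z\le|\delta|.
\end{equation}
Let
\begin{equation*}
\eta=\frac{Ce^{z^*}}{1-Ce^{z^*}}\le2|\delta|,\qquad \sigma_i=\tau_i^{\eta}=1+O(|\delta|).
\end{equation*}

The decoding instance starts with a port with scores $\xi$ and ends with a port with scores $\zeta$. Between them are $n$ gadgets, joined by links with matrix $W$. Gadget $i$ has the node scores of Lemma~\ref{lem.gadget} for $\tau_i$, with $S^1_1$ multiplied by $\sigma_i$. The length is $24n-1$. Every labeling of nonzero score is given by a choice of options in each gadget.

\emph{Mixed options lose.}
Fix the options outside gadget $i$. The product to the left of the gadget is $\xi$, or has the form $xW$ for a nonnegative row $x$. Since $\beta$ is positive, $xW=(x\beta)(\alpha+O(|\delta|))$, uniformly in $x$. In the same way, the product to the right is a multiple of $\beta+O(|\delta|)$. So the score equals
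\begin{equation*}
\alpha G_{\pmb j}\beta+O(|\delta|)
\end{equation*}
times a factor that does not depend on the options $\pmb j$ of gadget $i$. The error term is uniform in $n$ and $i$. We can therefore fix $\delta$, depending only on $T$, so that a mixed option scores at most $\kappa'=(1+\kappa)/2$ times as much as the option $0000$. A labeling that contains a mixed option thus scores at most $\kappa'$ times as much as some labeling with pure options only.

\emph{Pure options encode subsets.}
Let gadget $i$ take the option $x_ix_ix_ix_i$, and put $z(\pmb x)=\ell\sum_ix_iw_i/K$. All factors $U$ and $V$ cancel, and the score is
\begin{equation}\label{eq.score}
\Big(\prod_i\sigma_i^{x_i}\Big)\Big(1-C\prod_i\tau_i^{x_i}\Big)=e^{\varphi(z(\pmb x))},
\end{equation}
where $\varphi(z)=\eta z+\log(1-Ce^z)$. The choice of $\eta$ gives $\varphi'(z^*)=0$. By Eq.~\ref{eq.range}, $\varphi''(z)\le-Ce^z\le-2^{-O(n)}$ on the relevant range. In particular, $\varphi(z^*)\ge\varphi(0)\ge-\log2$.

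If $\pmb x$ is a solution, then $z(\pmb x)=z^*$. Otherwise $|z(\pmb x)-z^*|\ge|\ell|/K$. Together with the bound for mixed options, this proves the following. A labeling that encodes a solution has score $e^{\varphi(z^*)}$. Every other labeling has score at most $e^{\varphi(z^*)}-\Delta$, where $\Delta=2^{-O(n)}K^{-2}$.

\emph{Rounding.}
Lemma~\ref{lem.gadget} is a first-order statement about the ordered field of reals, with rational coefficients. By Tarski's transfer principle \cite{Basu06}, its constants can be taken to be real algebraic numbers, and we assume this was done. The valid node scores for a given $\tau$ are then described by one fixed first-order formula.

We use the following standard result \cite{Renegar92,Basu06}. Fix a first-order formula over the reals with one parameter and uniformly bounded solutions. Given an integer $R$ and a rational parameter for which a solution exists, one can compute a rational point within $2^{-R}$ of a solution, in time polynomial in $R$ and the bit length of the parameter.

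First replace the parameter $\tau_i$ of each gadget by a rational in $I$ within $2^{-R}$, keeping $\sigma_i$. This changes the left side of Eq.~\ref{eq.score} by at most $2^{O(n)-R}$, and the argument for mixed options is unaffected. Then compute positive rationals within $2^{-R}$ of all node scores, including the zero ones. The node scores are bounded and the length is $O(n)$, so the score of each labeling again changes by at most $2^{O(n)-R}$.

For a suitable $R=O(n+\log K)$, the total change is below $\Delta/3$. The instance is built in polynomial time. If the Subset Sum instance has a solution, every optimal labeling encodes one. So a single call to $\Dec(T)$ decides Subset Sum, which proves Theorem~\ref{theo.hard}.

\section{An Exact Solution Based on Sorted Transitions}

We now turn to sorted matrices. Each prefix has $L$ extensions, so a list of candidate prefixes can grow by a factor of $L$ at each position. We will see that with sorted transitions, all but a few candidates need to be extended by at most one label.

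\subsection{Ordering the Forward Vectors}

Let $T$ be right-sorted. For positive vectors indexed by $\mathcal H(a)$, write $x\preceq x'$ if $x'(g)/x(g)$ is nondecreasing in $g$. This is the likelihood ratio order of the theory of total positivity \cite{Karlin68}. It is transitive. It is defined by inequalities that are linear in each argument, so it is preserved under positive combinations on either side. By Eq.~\ref{eq.tp},
\begin{equation}\label{eq.cols}
h<_ah'\quad\Longrightarrow\quad T[\mathcal H(a),h]\preceq T[\mathcal H(a),h'].
\end{equation}

\begin{lemma}\label{lem.chain}
Let $T$ be right-sorted, and suppose that $k=2$ or that $T$ is also left-sorted. Then any two prefixes with the same length and the same last label have comparable forward vectors.
\end{lemma}

\begin{proof}
For $k=2$, any two positive vectors are comparable. Let $T$ be sorted on both sides. For fixed distinct $h,h'\in\mathcal H(a)$, the ratio $T(g,h')/T(g,h)$ is strictly monotone in $g\in\mathcal H(a)$ under the order supplied by either side. So these two orders agree up to reversal, and they define the same notion of comparability.

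We use induction on the length $i$. For $i=1$ there is one prefix per label. For $i>1$, the two vectors are $xT_{ab}\Lambda_i(b)$ and $x'T_{a'b}\Lambda_i(b)$. The common scaling does not affect their ratio, so we drop it.

Suppose $a\ne a'$. Since $T$ is left-sorted, the rows of $T[\mathcal H,\mathcal H(b)]$ form a chain under $\preceq$ in which the labels are intervals. So all rows of one of $T_{ab},T_{a'b}$ precede all rows of the other. The same holds for their positive combinations.

Suppose $a=a'$. By induction, the $2\times2$ minors of the matrix with rows $x,x'$ are all nonnegative or all nonpositive. The $2\times2$ minors of $T_{ab}$ also have one sign. By the Cauchy--Binet formula, $xT_{ab}$ and $x'T_{ab}$ are comparable.
\end{proof}

\begin{lemma}\label{lem.mono}
Let $x_1\preceq\dots\preceq x_n$ be positive rows. For a positive column $z$, let $\iota(z)$ be the least $r$ that maximizes $x_rz$. If $z\preceq z'$, then $\iota(z)\le\iota(z')$.
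\end{lemma}

\begin{proof}
Suppose that $r=\iota(z')<s=\iota(z)$. Then $x_rz<x_sz$ and $x_sz'\le x_rz'$. But the Cauchy--Binet formula gives $(x_rz)(x_sz')\ge(x_sz)(x_rz')$, a contradiction.
\end{proof}

\subsection{Sorted-List Inference (SLI)}

The algorithm is shown in Figure~\ref{fig.sli}. It keeps a list $\mathcal L_i(a)$ of forward vectors of prefixes that have length $i$ and end in $a$. Each latent state $h$ selects the list entry that would be best if $h$ came next. The label $b$ then extends only the part of the list spanned by the selections of its own states.

\begin{figure}[t]
\hrule\smallskip
\begin{algorithmic}[1]
\State $\mathcal L_1(a)\gets\{\pmb1^\top\Lambda_1(a)\}$ for all $a$; all other lists are empty.
\For{$i=1,\dots,m-1$ and each label $a$}
\State Sort $\mathcal L_i(a)$ as $x_1\preceq\dots\preceq x_n$.
\For{each label $b$}
\State $l_b\gets\min_{h\in\mathcal H(b)}\iota(T[\mathcal H(a),h])$
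\State $r_b\gets\max_{h\in\mathcal H(b)}\iota(T[\mathcal H(a),h])$
\For{$s=l_b,\dots,r_b$}
\State Add $x_sT_{ab}\Lambda_{i+1}(b)$ to $\mathcal L_{i+1}(b)$.
\State Store a pointer from it to $x_s$.
\EndFor
\EndFor
\EndFor
\State Find the vector with the largest sum in $\bigcup_a\mathcal L_m(a)$.
\State \textbf{return} its labeling, by following the pointers.
\end{algorithmic}
\smallskip\hrule
\caption{Sorted-list inference. The index $\iota$ is defined in Lemma~\ref{lem.mono} and refers to the list in line 3.}\label{fig.sli}
\end{figure}

\begin{theorem}\label{theo.easy}
Suppose that $T$ is sorted on both sides, or that $k=2$ and $T$ is sorted on at least one side. Then $\Dec(T)$ can be solved exactly with $O(m^2\log m)$ arithmetic operations. The running time is polynomial even when $T$ is part of the input.
\end{theorem}

\begin{proof}
Reversing the sequence replaces $T$ by $T^\top$, so we may assume that $T$ is right-sorted. Lemma~\ref{lem.chain} shows that the lists can be sorted.

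We claim that for every positive column $z$, the maximum of $xz$ over the forward vectors $x$ of all prefixes of length $i$ ending in $a$ is attained in $\mathcal L_i(a)$. This is clear for $i=1$.

For the induction step, fix $a$, $b$ and a positive column $z$ on $\mathcal H(b)$. A prefix of length $i+1$ that ends in $a,b$ has the value $xz'$, where $x$ is its forward vector at position $i$ and $z'=T_{ab}\Lambda_{i+1}(b)z$. By induction, $x_{\iota(z')}$ is an optimal choice of $x$. The vector $z'$ is a positive combination of the columns of $T_{ab}$. By Eq.~\ref{eq.cols}, it lies between the first and the last of these columns under $\preceq$. Lemma~\ref{lem.mono} gives $l_b\le\iota(z')\le r_b$, so the optimal choice is extended by $b$. Maximizing over $a$ proves the claim. Taking $i=m$ and $z=\pmb1$ shows that the output is optimal.

It remains to count the entries. Fix $a$, and let $n=|\mathcal L_i(a)|$. If $\mathcal H(b)$ precedes $\mathcal H(b')$ under $<_a$, then $r_b\le l_{b'}$ by Eq.~\ref{eq.cols} and Lemma~\ref{lem.mono}. Hence
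\begin{equation*}
\sum_b(r_b-l_b+1)\le n+L-1.
\end{equation*}
The total size of the lists therefore grows by at most $L(L-1)$ per position, and is at most $mL^2$. For each entry we spend $O(\log(mL))$ comparisons on average in sorting, and $O(Lk^2)$ other operations. So the total is $O(m^2\log m)$ for fixed $T$, and polynomial in general. Forward vectors are products of $O(m)$ input matrices, so they have polynomial bit length.
\end{proof}

Theorem~\ref{theo.easy} does not need genericity. For fixed orders, its hypothesis defines an open polyhedral cone of weights $\log T$. Exact decoding in polynomial time can therefore be guaranteed by linear constraints during training.

\subsection{The Resulting Classification}

We call $T$ \emph{reversible} if it is a symmetric matrix multiplied on both sides by scalings. This includes the transition matrices of reversible Markov chains. Scalings do not change the signs of minors, so a reversible matrix is right-sorted if and only if it is left-sorted. Theorems~\ref{theo.hard} and~\ref{theo.easy} now give the dichotomy.

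\begin{corollary}\label{cor.dichotomy}
Let $T$ be generic, and suppose that $k=2$ or that $T$ is reversible. If $T$ is right-sorted or left-sorted, then $\Dec(T)$ can be solved in polynomial time. Otherwise it is NP-hard.
\end{corollary}

For the matrix in Eq.~\ref{eq.example}, every $\rho_{gg'}(h)=2^{(g'-g)h}$ is strictly monotone in $h$. The matrix is symmetric and generic, and it is sorted exactly when the labels are intervals of $\{1,2,3,4\}$. This proves the claims in the Introduction.

For all $L$ and $k$, most matrices fall on the hard side.

\begin{corollary}\label{cor.random}
Draw the weights $\log T(g,h)$ independently from a common density. With probability at least
\begin{equation*}
1-2\left(\frac{L!\,(k!)^L}{(Lk)!}\right)^{L},
\end{equation*}
decoding is NP-hard for every rational matrix sufficiently close to $T$.
\end{corollary}

\begin{proof}
Almost surely $T$ is generic, and then nearby matrices are generic and have the same signs of $2\times2$ minors. Choose two states $g,g'$ in each label. The $L$ orders of $\mathcal H$ given by $\rho_{gg'}$ are independent and uniformly random. Each has the labels as intervals with probability $L!(k!)^L/(Lk)!$, and $T$ can be right-sorted only if all of them do. Apply the same bound to $T^\top$, and use Theorem~\ref{theo.hard}.
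\end{proof}

The bound is $7/9$ for $L=k=2$, it is $0.98$ for $L=2$, $k=3$, and it exceeds $0.999$ for $L=3$, $k=2$.

\subsection{One Side is Not Enough for Larger Labels}

The restriction to $k=2$ in the one-sided case of Theorem~\ref{theo.easy} cannot be removed, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop.oneside}
For all $L\ge2$ and $k\ge3$, there is a right-sorted $T$ for which $\Dec(T)$ is NP-hard. For $k\ge4$, it can be chosen generic.
\end{proposition}

\begin{proof}
Split each $\mathcal H(a)$ into two nonempty classes, both of size at least two if $k\ge4$. Let $\bar g$ be the class of $g$, and let $|\bar g|$ be its size. Choose rationals $p_g$ that are distinct within each label and sum to zero on each class. Order $\mathcal H$ label by label, and by $p_g$ within a label. Choose rationals $q_h$ that increase strictly along this order, with all $|p_gq_h|<1$. For a matrix $\widehat T$ indexed by the $2L$ classes, put
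\begin{equation*}
T(g,h)=\big(\widehat T(\bar g,\bar h)+p_gq_h\big)/|\bar g|.
\end{equation*}
If $\widehat T$ is the all-ones matrix, then $T$ is positive and its minors are
\begin{equation*}
\det T[(g,g'),(h,h')]=\frac{(p_{g'}-p_g)(q_{h'}-q_h)}{|\bar g|\,|\bar g'|}.
\end{equation*}
So $T$ is right-sorted for all $\widehat T$ near the all-ones matrix. Number the classes $1,\dots,2L$ so that the two classes of some label are not consecutive. Take $\widehat T(i,j)=(1+\varepsilon)^{ij}$ for a small rational $\varepsilon>0$. As in the example above, $\Dec(\widehat T)$ is NP-hard.

For every class $Q$ and state $h$, we have
\begin{equation}\label{eq.lump}
\sum_{g\in Q}T(g,h)=\widehat T(Q,\bar h).
\end{equation}
Given node scores $\widehat\Phi$ for $\widehat T$, put $\Phi(i,h)=\widehat\Phi(i,\bar h)$. By induction and Eq.~\ref{eq.lump}, the forward vectors of any prefix in the two models satisfy $x(h)=\widehat x(\bar h)$. After we divide each $\Phi(m,h)$ by $|\bar h|$, every labeling has the same score in both models. So $\Dec(T)$ is NP-hard.

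For $k\ge4$, perturb $T$ within the affine space defined by Eq.~\ref{eq.lump}. On this space, two rows can be chosen freely unless they form a whole class. In that case their sum is a fixed positive row and one of them is free. So no $2\times2$ minor vanishes identically. Each block is row-equivalent to two linearly independent class sums and $k-2$ free rows, so its determinant does not vanish identically either. Hence there are generic rational matrices in the space arbitrarily close to $T$. The close ones are right-sorted, and the same reduction applies to them.
\end{proof}

\subsection{Comparison with Existing Inference Methods}

Latent-dynamic inference (LDI) \cite{SunT09,Sun14} is exact for every matrix, and its speed rests on the concentration of probability. It stops when the best labeling found is at least as probable as all unseen labelings together. If the optimum has probability $p^*$, this requires at least $1/p^*-1$ labelings to be seen.

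For any fixed $T$, set all node scores to $1$. Given the earlier states, each latent state then has conditional probability at least $(\min T/\max T)^2/(Lk)$. So $p^*$ is exponentially small in $m$, and LDI takes exponentially many steps, also on the matrices for which SLI is polynomial. Sortedness is in fact independent of how sharp the transitions are: multiplying the weights $\log T$ by any positive constant preserves Eq.~\ref{eq.tp}.

Krogh's 1-best heuristic \cite{Krogh97} keeps one prefix for each latent state. SLI keeps the prefixes selected by the states of a label together with those between them, and this is enough for exactness under Theorem~\ref{theo.easy}.

The polynomial cases in \cite{Brejova07} come from restrictions on the transition graph. All our matrices, easy and hard, have the same complete graph. The hard HMM in \cite{Brejova07} also has a fixed emission table, whereas we fix only the transitions. In return, Theorem~\ref{theo.hard} holds for every generic unsorted matrix, starting at four states.

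\subsection{Comparison with MAP and Control Algorithms}

Propagating a pruned set of vectors is a standard method for partially observed Markov decision processes \cite{Smallwood73}, for MAP \cite{Campos10}, and for switched linear systems \cite{Wu18}. The difficulty lies in bounding the size of the set. Wu and He \cite{Wu18} obtain polynomial bounds for several special families, including sets with at most one matrix of rank above one, pairs of $2\times2$ matrices with a common eigenvector, and pairs of binary $2\times2$ matrices. Our linear bound holds on an open set of matrices, with arbitrary scalings at every position.

The likelihood ratio order was used for monotonicity results on decision processes in \cite{Lovejoy87}. Lemma~\ref{lem.mono} is the classical monotonicity of maximizers that underlies matrix searching \cite{Aggarwal87}. What we add is the use of the disjoint label structure to bound the lists, and the converse in Theorem~\ref{theo.hard}.

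\section{Conclusions}

We studied exact decoding for an LCRF whose transition matrix is given. Every generic matrix that is sorted on neither side is NP-hard to decode. Matrices sorted on both sides can be decoded with nearly quadratically many operations, and one side suffices for two latent states per label. For generic models that have two states per label or are reversible, the signs of the $2\times2$ minors therefore determine the complexity. We have not classified the non-generic matrices, or the matrices with $k\ge3$ that are sorted on exactly one side. Proposition~\ref{prop.oneside} shows that some one-sided matrices are hard.

\end{document}
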